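# An elementary proof of selection consistency for the gradient-based support vector hazards machine

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jeong, Kang and Yang (2024) select predictors for censored survival data by thresholding the empirical norms of the partial derivatives of a kernel risk score. Their theory states that these norms converge uniformly over the predictors and that the selection is consistent. It assumes a smooth bounded kernel, a rate of convergence in probability for the fitted score and, for selection, a minimal signal strength. We give a short, self-contained proof under these conditions. The fitted score is replaced by the true score pointwise, after which only averages of bounded independent real variables remain. No covariance operators or Hilbert space concentration inequalities are needed. When the model varies with the sample size, we take the norm of the true score to be bounded and the threshold constant to be smaller than the signal constant. The same estimates double the permitted decay exponent of the minimal signal.

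**Keywords** Elementary proof · Reproducing kernel · Selection consistency · Survival analysis · Variable selection

## 1 Introduction

Regression methods for censored survival times commonly rest on a structural model, such as the proportional hazards model (Cox, 1972). The support vector hazards machine (SVHM) of Wang et al. (2016) instead learns a risk score in a reproducing kernel Hilbert space (RKHS). At each event time, it separates the subject who fails from the others at risk. Such a score has no coefficient attached to each predictor, so importance must be measured in another way.

Partial derivatives provide one such measure, and in a smooth RKHS they have a reproducing property of their own (Zhou, 2008). Rosasco et al. (2013) used their empirical norms as a penalty. He et al. (2021) thresholded these norms after kernel ridge regression and proved selection consistency. The approach was extended to general convex losses by He, Ge and Feng (2019) and to multicategory classification by Park and Park (2021). Jeong et al. (2024) applied it to the SVHM. Their main result consists of a uniform error bound for the squared norms (their Proposition 1) and the resulting selection consistency (their Proposition 2).

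The established argument for bounds of this type is that of He et al. (2021), which builds on Rosasco et al. (2013). It writes each squared norm as the quadratic form of an operator on the RKHS and proves that the empirical operator concentrates in the Hilbert–Schmidt norm. This argument is our point of comparison, since the text of Jeong et al. (2024) prints no proofs and we have not seen its supplementary material.

The purpose of this note is to prove both propositions without that machinery. Operator concentration controls all functions in the RKHS at once, but we need to control only one. The assumptions already make the fitted derivatives uniformly close to the true derivatives, and the true derivatives are not random. What remains is a scalar calculation with Markov's inequality.

The ingredients are classical: the derivative reproducing property and the exponential moment method (Chernoff, 1952; Hoeffding, 1963). We prove the forms that we use. Our contribution is to show that they suffice, and that they also give consistency under a weaker signal condition.

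Section 2 describes the procedure and states the conditions and results. Section 3 contains the proofs, and Sect. 4 compares them with the operator argument.

## 2 Methodology

### 2.1 Support vector hazards machine

Let $(X_i,T_i,\Delta_i)$, $i=1,\dots,n$, be independent and identically distributed triples of predictors, observed times and event indicators. The predictors have law $P_X$ on a set $\mathcal X\subset\mathbb R^p$. We take $p\ge2$, so that $\log p>0$. Let $k$ be a positive definite kernel on $\mathbb R^p$, with RKHS $\mathcal H_k$, inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.

At each event time $t_l$, put $Y_i(t_l)=I(T_i\ge t_l)$. Let $S_i(t_l)$ equal $1$ if subject $i$ fails at $t_l$, and $-1$ otherwise. For nonnegative weights $w_i(t_l)$, the SVHM estimator $(\widehat\mu,\widehat f)$ minimizes

$$
\frac1n\sum_{i=1}^n\sum_l w_i(t_l)Y_i(t_l)\big[1-\{\mu(t_l)+f(X_i)\}S_i(t_l)\big]_+ +\frac\lambda2\|f\|^2
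$$

over intercepts $\mu$ and scores $f\in\mathcal H_k$. The profile risk $\mathcal{PR}(f)$ is the population risk minimized over $\mu$ (Wang et al., 2016), and the true score $f^*\in\mathcal H_k$ is its minimizer. The form of these risks plays no part in the proofs, where they enter only through condition (A3) below.

### 2.2 Gradient-based variable selection

Write $\partial_jf=\partial f/\partial x_j$, and for a function $g$ put

$$
\|g\|_n^2=\frac1n\sum_{i=1}^n g(X_i)^2,\qquad \|g\|_{P_X}^2=\int g^2\,dP_X .
$$

The set of important predictors and its estimate at a threshold $\rho$ are

$$
\mathcal M^*=\{j:\|\partial_jf^*\|_{P_X}^2>0\},\qquad
\widehat{\mathcal M}(\rho)=\{j:\|\partial_j\widehat f\|_n^2>\rho\}.
$$

The same sample is used to fit $\widehat f$ and to compute the empirical norms.

### 2.3 Properties of the selection rule

Fix $\xi\in(0,2)$ and set

$$
q=\frac1{4/\xi+1},\qquad r=\frac q{q+1}=\frac{\xi}{4+2\xi}\in\Big(0,\frac14\Big).
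$$

We work under the four conditions of Jeong et al. (2024).

**(A1)** Every member of $\mathcal H_k$ is continuously differentiable.

**(A2)** For a constant $\tau>0$, we have $\|k(x,\cdot)\|\le\tau$ and $\|\partial_jk(x,\cdot)\|\le\tau$ for all $x\in\mathcal X$ and all $j$. The derivative is taken in $x$.

**(A3)** For a constant $c_1>0$,
$$
\|\widehat f-f^*\|\le c_1|\mathcal{PR}(\widehat f)-\mathcal{PR}(f^*)|,
$$
and for the level $\delta\in(0,1)$ under consideration there is a constant $c_2>0$ with
$$
P\big(|\mathcal{PR}(\widehat f)-\mathcal{PR}(f^*)|\ge c_2n^{-r}\big)\le\delta/2 .
$$

**(A4)** For constants $\kappa_2>0$ and $0<\eta<r$, and for all large $n$, every $j\in\mathcal M^*$ satisfies
$$
\|\partial_jf^*\|_{P_X}^2>\kappa_2(\log p)n^{-\eta}.
$$

Let $B>0$ be an upper bound for $\|f^*\|$. We call the model *fixed* if $p$, $k$ and the law of the data do not depend on $n$. In that case $B$ exists simply because $f^*\in\mathcal H_k$. We also allow the model to vary with $n$, provided that the constants, including $B$, do not. The corresponding constant in Theorem 1 of He et al. (2021) also depends on $\|f^*\|$.

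**Remark 1** Jeong et al. (2024) print (A3) for "some" $\delta$, and explain that it expresses the rate $\mathcal{PR}(\widehat f)-\mathcal{PR}(f^*)=O_p(n^{-r})$. Proposition 1 needs only one level $\delta$. For the limit statements we use (A3) in this *$O_p$ sense*: for each $\delta\in(0,1)$ it holds for all large $n$, with $c_2$ depending on $\delta$. If only one level were available, the proofs would give a lower limit of at least $1-\delta$ for the probability of correct selection.

**Proposition 1** *Under* (A1)–(A3), *with probability at least $1-\delta$,*

$$
D_n:=\max_{1\le j\le p}\Big|\|\partial_j\widehat f\|_n^2-\|\partial_jf^*\|_{P_X}^2\Big|\le\kappa(\log p)\,n^{-\frac q{q+1}}. \tag{1}
$$

*With $c=c_1c_2$, one may take $\kappa=2\tau^2c(2B+c)+\tau^2B^2\log_2(8e/\delta)$.*

This is a finite-sample bound, and it requires no relation between $p$ and $n$. Under (A4), its right side is of smaller order than the weakest signal, which leads to the second result.

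**Proposition 2** *Assume* (A1)–(A4), *with* (A3) *in the $O_p$ sense. Let $\rho=a(\log p)n^{-\eta}$, where the constant $a>0$ is arbitrary if the model is fixed, and $0<a<\kappa_2$ otherwise. Then*

$$
P\big(\widehat{\mathcal M}(\rho)=\mathcal M^*\big)\longrightarrow1\qquad(n\to\infty). \tag{2}
$$

**Remark 2** Jeong et al. (2024) take $a=\kappa/2$ and do not state how $\kappa$ is related to $\kappa_2$. In a fixed model, Proposition 2 covers their threshold for every $\kappa$. In a varying model it does so whenever $\kappa<2\kappa_2$. This includes $\kappa=\kappa_2$, where the threshold is half the signal bound, as in He et al. (2021).

This convention excludes no model. If (A4) holds with exponent $\eta$, it also holds with any exponent in $(\eta,r)$ and any constant. For a given exponent, some relation between the constants is needed: by (1), a predictor with $\|\partial_jf^*\|_{P_X}^2\le b(\log p)n^{-\eta}$, where $b<a$, is discarded with probability tending to one.

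Propositions 1 and 2 are the results of Jeong et al. (2024). The estimates used to prove them also allow weaker signals.

**Proposition 3** *Proposition 2 remains true when the requirement $\eta<r$ in* (A4) *is relaxed to $\eta<2r$.*

## 3 Proofs

We use one property of the RKHS. Under (A1) and (A2),

$$
|\partial_jf(x)|=|\langle f,\partial_jk(x,\cdot)\rangle|\le\tau\|f\|\qquad(f\in\mathcal H_k,\ x\in\mathcal X). \tag{3}
$$

The equality is the derivative reproducing property (Zhou, 2008), and the inequality is Cauchy–Schwarz. For completeness, we check the equality under (A1). The functional $f\mapsto\partial_jf(x)$ is a pointwise limit of difference quotients, which are bounded linear functionals. By the uniform boundedness principle it is bounded, so it equals $\langle\cdot,u\rangle$ for some $u\in\mathcal H_k$. Taking $f=k(\cdot,y)$ gives $u(y)=\partial_jk(x,y)$.

### 3.1 Proof of Proposition 1

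Put

$$
\varepsilon=\|\widehat f-f^*\|,\qquad
Z=\max_{1\le j\le p}\Big|\|\partial_jf^*\|_n^2-\|\partial_jf^*\|_{P_X}^2\Big| .
$$

By (3), at every $x\in\mathcal X$,

$$
\big|\{\partial_j\widehat f(x)\}^2-\{\partial_jf^*(x)\}^2\big|
=|\partial_j(\widehat f-f^*)(x)|\,|\partial_j(\widehat f+f^*)(x)|
\le\tau^2\varepsilon(2B+\varepsilon).
$$

Averaging over $x=X_1,\dots,X_n$ gives

$$
D_n\le\tau^2\varepsilon(2B+\varepsilon)+Z. \tag{4}
$$

The term $Z$ does not involve $\widehat f$. For each $j$, the variables

$$
W_{ij}=\frac{\{\partial_jf^*(X_i)\}^2-\|\partial_jf^*\|_{P_X}^2}{\tau^2B^2},\qquad i=1,\dots,n,
$$

are independent and centered, and they lie in $[-1,1]$ by (3). Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $E\exp(\pm W_{ij}/\sqrt n)\le1+1/n$. Bounding a maximum by a sum,

$$
E\exp\Big(\frac{\sqrt n\,Z}{\tau^2B^2}\Big)
\le\sum_{j=1}^p\sum_{\pm}\prod_{i=1}^nE\exp\Big(\pm\frac{W_{ij}}{\sqrt n}\Big)
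\le2p\Big(1+\frac1n\Big)^n\le2ep .
$$

By (A3) and Markov's inequality, respectively, each of the bounds

$$
\varepsilon\le cn^{-r},\qquad Z\le\tau^2B^2n^{-1/2}\log(4ep/\delta) \tag{5}
$$

fails with probability at most $\delta/2$. When both hold, (4) and $0<r<1/2$ give

$$
D_n\le\big\{\tau^2c(2B+c)+\tau^2B^2\log(4ep/\delta)\big\}n^{-r}.
$$

Since $p\ge2$, we have $1\le2\log p$ and $\log(4ep/\delta)\le(\log p)\log_2(8e/\delta)$. This proves (1). ∎

### 3.2 Proof of Proposition 2

Write $s_n=(\log p)n^{-\eta}$, so that $\rho=as_n$. In a fixed model $s_n\to0$ while the finitely many signals stay constant, so (A4) holds with $\kappa_2=2a$. We may therefore assume $0<a<\kappa_2$ in both cases.

Fix $\delta\in(0,1)$. Because $\eta<r$, Proposition 1 shows that for all large $n$, with probability at least $1-\delta$,

$$
D_n\le\kappa n^{\eta-r}s_n<\min(a,\kappa_2-a)\,s_n .
$$

On this event,

$$
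\begin{aligned}
j\notin\mathcal M^*&\ \Longrightarrow\ \|\partial_j\widehat f\|_n^2\le D_n<\rho,\\
j\in\mathcal M^*&\ \Longrightarrow\ \|\partial_j\widehat f\|_n^2>\kappa_2s_n-D_n>\rho .
\end{aligned}
$$

Hence $\liminf_nP(\widehat{\mathcal M}(\rho)=\mathcal M^*)\ge1-\delta$. Letting $\delta\downarrow0$ proves (2). ∎

This proof uses only (A4) and (1). Thus no separate bound on $\|f^*\|$ is needed if (1) is taken as a hypothesis, as it is in Proposition 2 of Jeong et al. (2024).

### 3.3 Proof of Proposition 3

As before, we may assume $a<\kappa_2$. We now compare the norms themselves. The triangle inequality for $\|\cdot\|_n$, the bound (3), and the inequality $|u-v|\le|u^2-v^2|^{1/2}$ for $u,v\ge0$ give

$$
d_n:=\max_{1\le j\le p}\Big|\|\partial_j\widehat f\|_n-\|\partial_jf^*\|_{P_X}\Big|\le\tau\varepsilon+\sqrt Z .
$$

Fix $\delta\in(0,1)$. For large $n$, the event (5) has probability at least $1-\delta$, and on it

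$$
\frac{d_n}{\sqrt{s_n}}\le\frac{\tau c}{\sqrt{\log2}}\,n^{\eta/2-r}+\tau B\sqrt{\log_2(8e/\delta)}\;n^{\eta/2-1/4}.
$$

The right side tends to zero because $\eta/2<r<1/4$. It is therefore eventually smaller than $\min(\sqrt a,\sqrt{\kappa_2}-\sqrt a)$. Then $\|\partial_j\widehat f\|_n\le d_n<\sqrt\rho$ for $j\notin\mathcal M^*$, while $\|\partial_j\widehat f\|_n>\sqrt{\kappa_2s_n}-d_n>\sqrt\rho$ for $j\in\mathcal M^*$. Since $\delta$ is arbitrary, (2) follows. ∎

## 4 Discussion

We recall the operator argument in outline to show what has been removed. It introduces the rank-one operators $\partial_jk(X_i,\cdot)\otimes\partial_jk(X_i,\cdot)$, their average $\widehat A_j$ and their expectation $A_j$, so that

$$
\|\partial_jf\|_n^2-\|\partial_jf\|_{P_X}^2=\langle f,(\widehat A_j-A_j)f\rangle .
$$

It then expands the quadratic form at $\widehat f$ around $f^*$ and bounds the operators in the Hilbert–Schmidt norm. Finally, it controls $\widehat A_j-A_j$ by a concentration inequality for Hilbert space valued variables, of the kind proved by Pinelis (1994).

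Uniformity in $f$ is useful in Rosasco et al. (2013), where the derivative norms are part of the objective being minimized. It is unnecessary when the norms are computed after fitting a score that converges in $\mathcal H_k$. In Sect. 3.1, a difference of two squares replaces the operator expansion, and $e^u\le1+u+u^2$ replaces the concentration theorem. The dependence between $\widehat f$ and the sample causes no difficulty, because (4) holds for every realization.

The proofs use the SVHM only through the bound on $\|\widehat f-f^*\|$ in (5). They therefore apply to any loss and any weighting scheme for which that bound is available. The same observation marks the limit of the result. Condition (A3) is a strong hypothesis, assumed here as it is by Jeong et al. (2024), and we have not verified it for a particular survival model.
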